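\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{example}{Running Example}
\newcommand{\E}{\mathbb{E}}

\title{How Many Cakes Does Online Cake Cutting Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walsh showed that online cake cutting cannot be proportional, since a late
player may value only cake that has already gone. We determine how many
identical cakes a randomized procedure needs to repair this. There are $n$
players with arbitrary additive, non-atomic valuations, fixed before any coins
are tossed, and all of them must be satisfied with a fixed probability between
zero and one. To give everyone $1/n$ of one cake, $\log_2\log_2 n\pm O(1)$ cakes
are necessary and sufficient. For every number $D\le n^{1/4}$ of cakes we find
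the best possible share up to a constant factor, and attain it with one slice
per player. If pieces may be assembled from several cakes, the best possible
fraction of the proportional share $D/n$ is
$\max\{0,1-(\log_2\log_2 n)/D\}+o(1)$. When players arrive in random order, the
dependence on $n$ disappears. With probability tending to one, eight cakes give
everyone a single slice worth $1/n$, and three are necessary and sufficient to
give everyone a single slice worth a constant fraction of this.
\end{abstract}

\section{Introduction}

\begin{quote}
{\em The last office party went badly. One colleague came late, wanted nothing
but the corner with the cherry, and found that it had been eaten. This year you
will order several identical cakes. Guests will again come and go, and you still
know nothing about their tastes. How many cakes should you order?}
\end{quote}

In the online cake cutting problem of Walsh \cite{walsh10,walsh11}, some players
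leave with their cake before others arrive. Walsh proved that no procedure for
this problem is proportional, and therefore measured each player's share against
the cake that remains when they arrive. That is little comfort to a player for
whom nothing of value remains. Later work has obtained stronger guarantees by
taking cake back, or by assuming knowledge of the players who might come.

We keep allocations irrevocable and valuations unknown, and ask instead how much
supply is needed. If the cake is a night on a telescope, then $D$ cakes are $D$
telescopes, and a slice is an uninterrupted booking on one of them. A
deterministic procedure that serves players as they arrive needs a cake for
every player. Randomization changes the answer completely. Let
$\lambda=\lceil\log_2\log_2 n\rceil$, and let
\[
\varphi(n,D)=
\begin{cases}
n^{-1/(2^D-1)} & \text{if } D\le\lambda,\\
D-\lambda & \text{if } D>\lambda.
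\end{cases}
\]
Suppose that $n$ is large, that $D\le n^{1/4}$, and that the valuations and the
arrival order are fixed before the procedure tosses its coins. We ask that all
players be satisfied at once with some fixed probability, say 99\%.

\begin{itemize}
\item The largest value that can be promised to every player is
$\Theta(\varphi(n,D)/n)$. With one, two and three cakes it is of order $n^{-2}$,
$n^{-4/3}$ and $n^{-8/7}$. It reaches $1/n$ at $\lambda\pm O(1)$ cakes
(Corollary~\ref{cor:main}). Our procedure gives each player one slice on
arrival. The matching impossibility result allows arbitrary measurable pieces,
and lets $n^{1/4}$ players wait.
\item If an interval may be spliced together from several cakes, the best
possible fraction of the proportional share $D/n$ is
$\max\{0,1-\lambda/D\}+o(1)$ (Corollary~\ref{cor:ratio}). In this sense, being
online costs $\lambda$ cakes, and asymptotic proportionality is possible exactly
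when $D/\lambda\to\infty$.
\item If instead the arrival order is uniformly random, eight cakes give every
player one slice worth $1/n$ with probability tending to one. Three cakes give
every player one slice worth $1/(6n)$, and two cakes do not suffice for any
constant in place of $1/6$ (Theorems~\ref{thm:random} and~\ref{thm:two}).
\end{itemize}

\section{Online cutting of several cakes}

There are $D$ cakes, each a copy of $(0,1]$, and $n\ge4$ players. Each player
has a valuation $v$, which is a non-atomic Borel probability measure on $(0,1]$.
A \emph{piece} consists of a Borel set $X_c$ from each cake $c$, and has value
$\sum_c v(X_c)$. Within each cake, different players receive disjoint sets. As
in \cite{walsh10}, cake may be left over. We write $|X|$ for Lebesgue measure
and $y_+$ for $\max\{y,0\}$.

A procedure knows $n$ and $D$. Players arrive one at a time, and the procedure
learns a player's valuation only when they arrive. It may at any time give a
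piece to a player who is present, who then departs for good. A procedure has
\emph{waiting room $k$} iff at most $k$ earlier players are still present
whenever a new player arrives. After the last arrival everyone departs, possibly
with nothing. A procedure is \emph{immediate} iff $k=0$.

A procedure may toss coins. We assume that whether a point lies in a player's
piece is jointly measurable in the point and the coins. The valuations are fixed
before the coins are tossed. So is the arrival order, except in
Section~\ref{sec:random}, where it is random. At any moment, the \emph{load} of
a point $x$ is the number of cakes from which $x$ has been given away. It is an
integer between $0$ and $D$.

\section{Desirable properties}

\subsection{Proportionality}

An allocation is \emph{$\alpha$-proportional} iff every player has value at
least $\alpha/n$. The case $\alpha=1$ is the usual share of one cake. The case
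$\alpha=D$ is proportionality for the whole supply, which is achievable offline
by dividing each cake proportionally. A procedure is
\emph{$(\alpha,\delta)$-proportional} iff, for every sequence of valuations, its
allocation is $\alpha$-proportional with probability at least $1-\delta$.

This is a demand on the realized shares of all players together. Fairness in
expectation alone would be met by giving everything to one player chosen at
random.

For fixed $\delta\in(0,1)$, let $\alpha^*(n,D)$ be the supremum of those
$\alpha$ for which some procedure with waiting room $n^{1/4}$ is
$(\alpha,\delta)$-proportional.

\subsection{Connectedness}

A piece is a \emph{single slice} iff it is an interval $(l,r]$ of one cake. It
is a \emph{spliced slice} iff it is obtained by dividing an interval $(l,r]$
into finitely many such intervals and taking each from one cake. A spliced slice
is an unbroken booking during which the user may change device. All our
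procedures are immediate and give single or spliced slices. In particular, they
never give a player two copies of the same point.

\section{General results}

Without randomization, Walsh's argument can be repeated once for each cake.

\begin{theorem}
If $D<n$, every deterministic immediate procedure gives some player value zero
on some input.
\end{theorem}

\begin{proof}
Let $U_0=(0,1]$, and let player $t$ have the uniform valuation on $U_{t-1}$. If
this player receives positive value, then in some cake their piece meets
$U_{t-1}$ in a set $U_t$ of positive measure. By induction, every point of $U_t$
has load at least $t$. So if the first $D$ players receive positive value,
player $D+1$ does not.
\end{proof}

Against a randomized procedure, the adversary does not know where the load is
high. It can guess, but each guess uses up players. The next theorem, which we
shall see is tight, says how far guessing goes.

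\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are constants $C$ and $n_0$ with the following
property. Let $n\ge n_0$ and $D,k\le n^{1/4}$, and suppose that one of the
following holds:
\begin{enumerate}
\item[(a)] $\alpha\ge(D-\lambda)_++C$;
\item[(b)] $D\le\lambda$ and $\alpha\ge C\,n^{-1/(2^D-1)}$;
\item[(c)] $D\le\lambda-C$ and $\alpha\ge1$.
\end{enumerate}
Then every procedure with waiting room $k$ has an input on which its allocation
is $\alpha$-proportional with probability at most $\delta$. Every valuation in
this input is uniform on an interval.
\end{theorem}

All three parts come from one construction. An opening group of $n-m$ players
raises the average load to $b$. The other $m$ players then raise the load by one
level at a time on smaller and smaller sets.

\begin{lemma}\label{lem:lower}
Let $\delta\in(0,1)$ and $\gamma=\delta^3/2^{21}$. Let $b\ge0$, $d\ge1$,
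$k\ge0$ and $1\le m\le n$ be integers, and let $0<a\le1$. Suppose that
\[
b+d\ge D,\qquad \frac am\le\frac\alpha n,\qquad
m(\gamma a)^{2^d-1}\ge1,\qquad k\le\frac{\delta\sqrt m}{64},
\]
and that either $b=0$ or $(n-m-k)\alpha/n\ge b$. Then the conclusion of
Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Fix a procedure. We build a random input, independent of its coins, on which it
succeeds with probability at most $\delta$. By averaging, some fixed input has
the same property.

\emph{Parameters.} Let $\beta=a\delta^2/2^{16}$, so that
$\gamma a=\beta\delta/32$. For $\ell\ge0$ put
\[
w_\ell=8^\ell\beta^{2^\ell-1},\qquad
L_\ell=\Big\lceil\frac{2^{\ell+3}}{\delta w_\ell}\Big\rceil,\qquad
g_\ell=\Big\lfloor\frac{m}{2^{\ell+1}L_\ell}\Big\rfloor,\qquad
\varepsilon_\ell=\frac{a}{2^{\ell+4}L_\ell}.
\]
Then $w_0=1$ and $w_{\ell+1}=8^{1-\ell}\beta w_\ell^2\le w_\ell/4$. Hence
$L_\ell\le2^{\ell+4}/(\delta w_\ell)$, which gives
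\begin{equation}\label{eq:step}
\frac{\varepsilon_\ell}{2L_\ell}=\frac{a}{2^{\ell+5}L_\ell^2}
\ge\frac{a\delta^2w_\ell^2}{2^{3\ell+13}}=w_{\ell+1}
\end{equation}
and
\[
\frac{m}{2^{\ell+1}L_\ell}\ge\frac{m\delta w_\ell}{2^{2\ell+5}}
\ge\frac{\delta}{32}\,m\beta^{2^\ell-1}.
\]
For $\ell\le d$ the last expression is at least $m(\gamma a)^{2^d-1}\ge1$. For
$\ell<d$ it is at least $\delta\sqrt m/32\ge2k$, because
$\beta^{2^d-1}\ge1/m$ and $2^\ell-1\le(2^d-1)/2$. Therefore
\begin{equation}\label{eq:groups}
g_\ell\ge\frac{m}{2^{\ell+2}L_\ell}\quad(\ell\le d),
\qquad g_\ell\ge2k\quad(\ell<d).
\end{equation}

\emph{The input.} The first $n-m$ players are uniform on $(0,1]$. Phases
$\ell=0,\dots,d$ follow. Let $\pi_0$ be Lebesgue measure. In phase $\ell$, we
divide $(0,1]$ into equal dyadic cells of a length $\eta_\ell$ chosen below, and
draw $L_\ell$ independent points from $\pi_\ell$. For each point, we send
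$g_\ell$ players who are uniform on the cell containing it. We then put
$\pi_{\ell+1}=\frac12\pi_\ell+\frac12\nu_\ell$, where $\nu_\ell$ is the average
of the uniform distributions on these $L_\ell$ cells. The phases use
$\sum_\ell g_\ell L_\ell\le m$ players. Any remaining players come last and are
uniform on $(0,1]$.

For $\ell\le d$, let $h_\ell$ be the load just before the first player of phase
$\ell$ arrives, and let $U_\ell=\{x:h_\ell(x)\ge b+\ell\}$. Let $h_{d+1}$ be the
final load. Given $\pi_\ell$, the points drawn in phase $\ell$ are independent
of $h_\ell$.

Call a point of phase $\ell$ \emph{misleading} iff it lies in $U_\ell$ but its
cell $Q$ has $|Q\setminus U_\ell|>\varepsilon_\ell|Q|/D$. The joint law of
$h_\ell$ and $\pi_\ell$ does not depend on $\eta_\ell$, and $\pi_\ell$ is
absolutely continuous. By the Lebesgue density theorem and dominated
convergence, the probability that a drawn point is misleading tends to zero with
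$\eta_\ell$. We choose the numbers $\eta_0,\dots,\eta_d$ in turn so that phase
$\ell$ has a misleading point with probability at most $\delta/2^{\ell+2}$.
These numbers depend on the procedure but not on its coins.

The probability that $\pi_\ell(U_\ell)\ge w_\ell/2$ and yet no point of phase
$\ell$ lies in $U_\ell$ is at most
$\exp(-L_\ell w_\ell/2)\le\delta/2^{\ell+2}$. Summing over the phases, with
probability at least $1-\delta$ neither kind of accident ever happens. We show
that the allocation is then not $\alpha$-proportional.

\emph{The load rises.} Suppose that there is no accident and that every player
receives at least $\alpha/n$. We claim that for $0\le\ell\le d+1$,
\[
W_\ell:=\int(h_\ell-b-\ell+1)_+\,d\pi_\ell\ \ge\ w_\ell.
\]
For $\ell=0$ it is enough that $\int h_0\,d\pi_0\ge b$. This is trivial if
$b=0$. Otherwise it holds because at least $n-m-k$ uniform players have
departed.

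Suppose the claim holds for some $\ell\le d$. As loads are integers,
\[
W_\ell=\int(h_\ell-b-\ell)_+\,d\pi_\ell+\pi_\ell(U_\ell).
\]
If the first term is at least $w_\ell/2$, then
$W_{\ell+1}\ge w_\ell/4\ge w_{\ell+1}$, since $h_{\ell+1}\ge h_\ell$ and
$\pi_{\ell+1}\ge\pi_\ell/2$.

Otherwise $\pi_\ell(U_\ell)\ge w_\ell/2$. Some cell $Q$ selected in phase $\ell$
then has $|Q\setminus U_\ell|\le\varepsilon_\ell|Q|/D$. At least half of the
$g_\ell$ players sent for $Q$ have departed when $h_{\ell+1}$ is measured. For
$\ell<d$ this follows from \eqref{eq:groups}, and for $\ell=d$ they all have.
Each took value at least $a/m$, so
\[
\frac1{|Q|}\int_Q(h_{\ell+1}-h_\ell)\,dx\ \ge\ \frac{g_\ell a}{2m}
\ \ge\ 2\varepsilon_\ell.
\]
The set $Q\setminus U_\ell$ contributes at most $\varepsilon_\ell$ to the left
side. On $U_\ell$ we have $(h_{\ell+1}-b-\ell)_+\ge h_{\ell+1}-h_\ell$. Thus the
average of $(h_{\ell+1}-b-\ell)_+$ over $Q$ is at least $\varepsilon_\ell$. The
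uniform distribution on $Q$ has weight at least $1/(2L_\ell)$ in
$\pi_{\ell+1}$, so $W_{\ell+1}\ge w_{\ell+1}$ by \eqref{eq:step}.

This proves the claim. But $h_{d+1}\le D\le b+d$ gives $W_{d+1}=0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose an integer $C_1\ge3$ with $2^{3-C_1}\log_2(1/\gamma)\le1/2$. Let
$C=C_1/\gamma$ and $d_1=\lambda-C_1+2$. For large $n$ we have $d_1\ge1$. Since
$2^\lambda\le2\log_2n$, we also have $\gamma^{2^{d_1}-1}\ge n^{-1/2}$.

We prove (a) with $C_1$ in place of $C$. It is enough to consider
$\alpha=(D-\lambda)_++C_1$. Apply Lemma~\ref{lem:lower} with $b=\alpha-2$,
$d=d_1$, $m=\lceil n/\alpha\rceil$ and $a=1$. Here $b+d\ge D$. For large $n$ we
have $m\ge n^{3/4}/2$, which gives the two conditions that require $m$ to be
large. Finally,
$(n-m-k)\alpha/n\ge\alpha-1-(k+1)\alpha/n\ge b$ for large $n$.

For (c), apply the lemma with $b=0$, $d=d_1$, $m=n$ and $a=1$.

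For (b), let $a=n^{-1/(2^D-1)}/\gamma$, so that $\alpha\ge C_1a$. If $a\le1$,
apply the lemma with $b=0$, $d=D$ and $m=n$. If $a>1$, then $\alpha\ge C_1$ and
the version of (a) just proved applies.
\end{proof}

\section{Online Mark-and-Draw}

In Walsh's mark-and-choose procedure, a player marks the remaining cake into
equally valuable parts, and the next player picks one for them. We let players
mark the whole cake and leave the choice to chance, as Edmonds and Pruhs do
offline \cite{ep06}. Clashes are passed on to further cakes, in the manner of
multilevel hashing \cite{bk90}.

Fix an integer $N$. A player's \emph{marks} are the points
$r_1<\dots<r_N=1$, where for $j<N$ the point $r_j$ is the least one with
$v((0,r_j])=j/N$. Their \emph{slices} are the intervals $(r_{j-1},r_j]$, where
$r_0=0$. Each is worth $1/N$ to them. A slice is \emph{intact} in a cake iff
none of it has been given away from that cake. We shall often use the following
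fact.
\begin{equation}\label{eq:meet}
\text{If two slices meet, one contains the right endpoint of the other.}
\end{equation}
A fixed point lies in exactly one slice of each player. So if two players each
draw one of their slices uniformly and independently, the slices meet with
probability at most $2/N$.

In the \emph{mark-and-draw} procedure, the cakes are arranged in tiers
$1,\dots,d$. An arriving player draws one of their slices and one cake of tier
$1$, both uniformly at random. If the slice is intact in that cake, they take it
and depart. If not, they try tier $2$ with fresh draws, and so on. A player who
fails in every tier receives nothing.

\begin{example}
Three players are uniform on $(0,1]$, $(0,\frac14]$ and $(0,\frac12]$
respectively. With $N=3$, their marks are $\{\frac13,\frac23,1\}$,
$\{\frac1{12},\frac16,1\}$ and $\{\frac16,\frac13,1\}$. There are two tiers of
one cake each. Suppose the first player draws $(0,\frac13]$. The first cake is
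now worthless to the second player, who moves on and takes, say,
$(0,\frac1{12}]$ from the second cake. The third player has one intact slice in
the first cake and two in the second, and so is served with probability
$1-\frac23\cdot\frac13=\frac79$.
\end{example}

\begin{lemma}\label{lem:tiers}
Let $M\ge1$ and $\delta\in(0,1)$, and suppose tier $\ell$ has at least
$M/2^\ell$ cakes. If a fixed sequence of $n_1\le n$ players uses mark-and-draw,
and
\[
\frac{16\,n_1}{\delta NM}\le n^{-1/(2^d-1)},
\]
then all of them are served with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume $n_1\ge1$. Let $n_\ell$ be the number of players who reach tier
$\ell$, and $n_{d+1}$ the number who receive nothing. The set reaching tier
$\ell$ depends only on the draws for earlier tiers, so condition on those draws.
A player who fails in tier $\ell$ has drawn the same cake as an earlier player
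in this tier, and a slice that meets theirs. Counting pairs, the conditional
expectation of $n_{\ell+1}$ is at most
\[
\binom{n_\ell}2\cdot\frac2N\cdot\frac{2^\ell}M\le\frac{2^\ell n_\ell^2}{NM}.
\]
By Markov's inequality, $n_{\ell+1}\le4^\ell n_\ell^2/(\delta NM)$ except with
probability $\delta/2^\ell$. With probability at least $1-\delta$ this holds for
every $\ell$. The numbers $z_\ell=4^{\ell+1}n_\ell/(\delta NM)$ then satisfy
$z_{\ell+1}\le z_\ell^2$, so
\[
n_{d+1}=4^{-d}n_1\frac{z_{d+1}}{z_1}\le4^{-d}n\,z_1^{2^d-1}\le4^{-d}<1.
\qedhere
\]
\end{proof}

Since $2^\lambda-1\ge\frac12\log_2n$, we note that
\begin{equation}\label{eq:quarter}
n^{-1/(2^\lambda-1)}\ge1/4.
\end{equation}

\begin{theorem}\label{thm:draw}
Let $D\le n$ and $\delta\in(0,1)$. With suitable tiers and $N$, mark-and-draw is
$(\delta\varphi(n,D)/128,\ \delta)$-proportional. It is immediate and gives
single slices.
\end{theorem}

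\begin{proof}
Let $d=\min\{D,\lambda\}$ and $M=D-d+1$. Give tier $\ell$ exactly
$\lceil M/2^\ell\rceil\le1+(M-1)/2^\ell$ cakes. This uses at most $d+M-1=D$
cakes. Let
\[
N=\big\lceil16\,n^{1+1/(2^d-1)}/(\delta M)\big\rceil.
\]
Lemma~\ref{lem:tiers} applies with $n_1=n$. As $M\le n$, rounding up increases
$N$ by a factor of at most two, so $n/N\ge\delta Mn^{-1/(2^d-1)}/32$. If
$D\le\lambda$, this is $\delta\varphi(n,D)/32$. If $D>\lambda$, it is at least
$\delta(D-\lambda)/128$ by \eqref{eq:quarter}.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\delta\in(0,1)$. For large $n$ and all $D\le n^{1/4}$,
\[
\alpha^*(n,D)=\Theta(\varphi(n,D)).
\]
The least number of cakes for which a procedure with waiting room $n^{1/4}$ can
be $(1,\delta)$-proportional is $\log_2\log_2n\pm O(1)$. The constants depend
only on $\delta$. Both statements remain true for immediate procedures that give
single slices.
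\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:draw} with Theorem~\ref{thm:lower}, the latter applied
with $(1-\delta)/2$ in place of $\delta$. In particular,
$\lambda+\lceil128/\delta\rceil$ cakes suffice for $\alpha=1$.
\end{proof}

Mark-and-draw never compares two valuations. Yet full knowledge of the players
seen so far, unlimited cuts and a large waiting room together improve its
guarantee by at most a constant factor.

\section{Online Draw-and-Splice}

When there are many cakes, we would like to remove this constant factor too.
Theorem~\ref{thm:lower}(a) allows a share of about $(D-\lambda)/n$. We can reach
it with spliced slices.

The \emph{draw-and-splice} procedure puts $\Delta=D-\lambda$ cakes in a pool,
and keeps the other $\lambda$ in reserve. An arriving player draws one of their
$N$ slices uniformly at random. If every point of it is still available in some
cake of the pool, they receive one copy of each point. This can be done with a
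spliced slice, as all earlier pieces are finite unions of intervals. Otherwise,
the player uses mark-and-draw on the reserve, with $\lambda$ tiers of one cake.

\begin{example}
Let the pool have two cakes, and let the second player of our example arrive
last. Suppose the other two players have taken $(0,\frac13]$ from the first cake
and $(\frac13,1]$ from the second. The last player draws $(\frac16,1]$, which is
intact in neither cake. They can still take $(\frac16,\frac13]$ from the second
cake and $(\frac13,1]$ from the first.
\end{example}

\begin{theorem}\label{thm:splice}
Suppose that $D\le\sqrt n$ and $\Delta=D-\lambda\ge100$. Let
$\alpha=\Delta-4\sqrt{\Delta\ln\Delta}$ and $N=\lfloor n/\alpha\rfloor$. Then
draw-and-splice is $(\alpha,65/\Delta)$-proportional.
\end{theorem}

\begin{proof}
A player who is served has value $1/N\ge\alpha/n$. Let $s=n/N$. Since
$0<\alpha\le\sqrt n-1$, we have $s\le\alpha+\alpha^2/(n-\alpha)\le\alpha+1$.
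Hence $u=\Delta-1-s$ is at least $3\sqrt{\Delta\ln\Delta}$. Let $p$ be the
probability that a binomial variable with parameters $n$ and $1/N$ is at least
$\Delta-1$. By the Chernoff bound,
\[
p\le\exp\Big(-\frac{u^2}{2s+u}\Big)\le\exp\Big(-\frac{u^2}{2\Delta}\Big)
\le\Delta^{-4}.
\]

Let $J_1,\dots,J_n$ be the slices drawn for the pool. They are independent. If
player $i$ is sent to the reserve, some point lies in $J_i$ and in $\Delta$ of
the other slices. The least right endpoint of these $\Delta+1$ slices also lies
in all of them. So either the right endpoint of $J_i$ lies in $\Delta$ other
slices, or for some $j\ne i$ the right endpoint of $J_j$ lies in $J_i$ and in
$\Delta-1$ slices other than $J_i$ and $J_j$. Conditioning on $J_i$ in the first
case and on $J_j$ in the second, player $i$ is sent to the reserve with
probability at most
\[
p+(n-1)\frac pN\le(1+s)p\le\Delta^{-3}.
\]
The expected number sent to the reserve is at most
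$sN\Delta^{-3}\le N\Delta^{-2}$. Except with probability $1/\Delta$, it is at
most $N/\Delta$. Condition on such an outcome of the draws for the pool. By
\eqref{eq:quarter}, Lemma~\ref{lem:tiers} applies with $M=1$, $d=\lambda$ and
$\delta=64/\Delta$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Fix $\delta\in(0,1)$. As $n\to\infty$, uniformly over $D\le n^{1/4}$,
\[
\frac{\alpha^*(n,D)}D=\max\Big\{0,\ 1-\frac{\log_2\log_2n}D\Big\}+o(1).
\]
\end{corollary}

\begin{proof}
Replacing $\log_2\log_2n$ by $\lambda$ changes the right side by $o(1)$. For the
upper bound, use Theorem~\ref{thm:lower}(a) if $D\ge\sqrt\lambda$, and
Theorem~\ref{thm:lower}(b) otherwise, in each case with $(1-\delta)/2$ in place
of $\delta$. For the lower bound, use Theorem~\ref{thm:splice} if
$D-\lambda\ge\sqrt\lambda$. Otherwise the right side is $o(1)$.
\end{proof}

Splicing is essential here, at least for immediate procedures.

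\begin{theorem}\label{thm:single}
Let $0<\alpha\le n$. Every immediate procedure that gives single slices has an
input on which its allocation is $\alpha$-proportional with probability at most
$\frac34D(\frac1\alpha+\frac1n)$. So if $D=o(n)$, success with probability
tending to one requires $\alpha\le(\frac34+o(1))D$.
\end{theorem}

\begin{proof}
Again it is enough to give a random input. Let $G=\lfloor n/\alpha\rfloor+1$.
For each \emph{site} $j=1,\dots,G$, let $S_{j,1}=(\frac{j-1}G,\frac jG]$, and
let $S_{j,t+1}$ be the left or right third of $S_{j,t}$ according to an
independent fair coin. Player $t$ spreads value $1/G$ uniformly over the middle
third of each $S_{j,t}$.

Call a player happy iff they receive at least $\alpha/n$. Since
$1/G<\alpha/n$, the slice of a happy player $t$ meets the middle thirds at two
consecutive sites $j$ and $j+1$. Take the least such $j$. The slice contains the
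right third of $S_{j,t}$, the point $j/G$, and the left third of $S_{j+1,t}$. We
say that the player \emph{uses} sites $j$ and $j+1$ of that cake.

Site $j$ of a cake is used at most twice, as each user owns one of the points
$(j-1)/G$ and $j/G$. Its first user $t$ owns an outer third of $S_{j,t}$. Given
everything up to their departure, this third is $S_{j,t+1}$ with probability
$1/2$, and in that case no later player can use the site. So each site of each
cake is used at most $3/2$ times in expectation. Every happy player uses two
sites, so the expected number of happy players is at most $\frac34DG$. Now apply
Markov's inequality.
\end{proof}

\section{Random arrival order}\label{sec:random}

The input in Lemma~\ref{lem:lower} sends players with broad tastes first and
players with narrow tastes last. We now suppose that the valuations are still
arbitrary, but that the arrival order is uniformly random. Probabilities are
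over both the order and the coins.

\subsection{Three cakes suffice}

The idea is to learn from the marks of earlier players. At first, a player
avoids slices in which earlier players made many marks. If this fails, they turn
to the slices that earlier players were slowest to mark. Taking one of these is
unlikely to harm anyone else.

Number the players in order of arrival. Let $\varepsilon=1/200$ and
$H=\sum_{j=1}^n1/j$. For a slice $I$ of player $t$, let $\mathrm{date}(I)$ be
the least $j$ such that player $j$ has a mark in $I$. This is at most $t$, so it
is known when $t$ arrives. Let
\[
\mathrm{cost}(I)=\sum_{j\le t}\frac{\text{number of marks of player $j$ in $I$}}{j}.
\]
The slice is \emph{cheap} iff its cost is at most $H/\varepsilon$. The costs of
a player's slices add up to at most $NH$, so at most $\varepsilon N$ of them are
not cheap. A player's $\lceil\varepsilon N\rceil$ slices of largest date are
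\emph{young}, with ties broken from left to right. Their other slices are
\emph{old}.

The \emph{mark-and-remember} procedure has two spare cakes and some main cakes.
We either take $N=6n$ and one main cake, or take $N=n$ and six main cakes to
which players are assigned in rotation. In both cases, a player shares their
main cake with at most $N/6$ earlier players. An arriving player proceeds as
follows.
\begin{enumerate}
\item If at least $2N/5$ of their slices are both cheap and intact in their main
cake, they take one of these uniformly at random.
\item Otherwise, they draw one of their young slices uniformly at random, and
take it from the first spare cake if it is intact there.
\item Failing that, they draw one of their $N$ slices uniformly at random, and
take it from the second spare cake if it is intact there.
\end{enumerate}

\begin{example}
We illustrate dates and costs with $N=3$ and our three players in their original
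order. The second player's slices have dates $2$, $2$ and $1$. The two with the
later date lie in the small region that this player especially likes. The third
player's slices have dates $2$, $1$ and $1$, and costs $\frac43$, $\frac43$ and
$\frac{17}6$. The most costly is $(\frac13,1]$, which contains two marks of the
first player.
\end{example}

\begin{theorem}\label{thm:random}
For any valuations and a uniformly random arrival order, mark-and-remember
serves every player with probability $1-O(\log^3n/\sqrt n)$. It then gives each
player, on arrival, a single slice worth $1/(6n)$ using three cakes, or worth
$1/n$ using eight cakes.
\end{theorem}

We may assume that $n\ge600$. Let $\tau_t$ be the least date of a young slice of
player $t$. Their old slices have date at most $\tau_t$, and their young slices
have date at least $\tau_t$.

\begin{lemma}\label{lem:main}
For every fixed arrival order, player $t$ reaches step 2 with probability at
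most $5\tau_tH/(\varepsilon^3N)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_t$, and let $P$ be the set of right endpoints of the old slices
of $t$. Both are determined by the order. For each earlier player $j$ with the
same main cake, let $X_j$ be the number of points of $P$ that $j$ takes from
this cake. Such a player either takes nothing from it or chooses uniformly among
at least $2N/5$ disjoint slices. So the expectation $\mu_j$ of $X_j$, given all
choices before $j$ arrives, is at most $5/2$. Hence $\sum_j\mu_j\le5N/12$.

Let $X=\sum_jX_j$. By \eqref{eq:meet}, at most $N/6+X$ old slices of $t$ are not
intact. If $t$ reaches step 2, then
\[
N-\varepsilon N-\lceil\varepsilon N\rceil-N/6-X<2N/5.
\]
As $N\ge600$, this gives $X>5N/12+\varepsilon N$. So one of
\[
Y=\sum_{j\le\tau}X_j\qquad\text{and}\qquad Z=\sum_{j>\tau}(X_j-\mu_j)
\]
exceeds $\varepsilon N/2$. Since $\E Y\le5\tau/2$, the first does so with
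probability at most $5\tau/(\varepsilon N)$.

Consider a slice $J$ taken in step 1 by a player $j>\tau$. As it is cheap, it
contains at most $\tau H/\varepsilon$ marks of players $1,\dots,\tau$. All but
at most one of the old slices of $t$ whose right endpoints lie in $J$ are
contained in $J$, and each old slice contains such a mark. Therefore
$X_j\le\tau H/\varepsilon+1\le2\tau H/\varepsilon$. The terms of $Z$ are
martingale differences, so
\[
\E Z^2\le\sum_{j>\tau}\E X_j^2\le\frac{2\tau H}\varepsilon\cdot\frac{5N}{12}
\le\frac{\tau HN}\varepsilon.
\]
By Chebyshev's inequality, $Z>\varepsilon N/2$ with probability at most
$4\tau H/(\varepsilon^3N)$. Adding the two bounds proves the lemma.
\end{proof}

The random order is used only in the next lemma. Let $I_t(x)$ be the slice of
player $t$ that contains $x$.

\begin{lemma}\label{lem:dates}
With probability at least $1-6/n^2$ over the order, every mark $x$ of every
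player satisfies
\[
\sum_{t=1}^n\mathrm{date}(I_t(x))\le n+5nH\ln n.
\]
\end{lemma}

\begin{proof}
Fix $x$. Rank the players in increasing order of the right endpoint of their
slice containing $x$, breaking ties in a way that does not depend on the arrival
order. The slice containing $x$ of the player of rank $\rho$ contains a mark of
every player of rank at most $\rho$. So its date is at most the first arrival
time among these $\rho$ players. This time exceeds
$T=\lceil5n\ln n/\rho\rceil$ with probability at most
$(1-\rho/n)^T\le n^{-5}$. Take a union bound over the $n$ ranks and the at most
$6n^2$ marks, and sum over $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix an order for which the conclusion of Lemma~\ref{lem:dates} holds. Let $A$ be
the set of players who reach step 2, and $B$ the set who reach step 3. Imagine
that every player $t$ draws a young slice $K_t$, whether or not they need it.
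These draws are independent of each other and of $A$.

Fix a mark $x$. It can lie in $K_j$ only if $I_j(x)$ is young, and then
$\tau_j\le\mathrm{date}(I_j(x))$. By Lemmas~\ref{lem:main}
and~\ref{lem:dates},
\[
\sum_j\Pr[j\in A\text{ and }x\in K_j]
\le\sum_j\frac{5H\,\mathrm{date}(I_j(x))}{\varepsilon^3N}\cdot
\frac1{\varepsilon N}=O\Big(\frac{\log^3n}n\Big).
\]
The draw of each player in $B$ meets the draw of an earlier player in $A$. So by
\eqref{eq:meet}, the size of $B$ is at most the number of ordered pairs
$i\ne j$ such that $j\in A$ and $K_j$ contains the right endpoint of $K_i$.
Conditioning on $K_i$ and summing over $i$, the expected size of $B$ is
$O(\log^3n)$.

Given that $B$ has size $q$, two draws in step 3 meet with probability at most
$\min\{1,q^2/N\}\le q/\sqrt N$. If no two meet, everyone is served. Taking
expectations proves the theorem.
\end{proof}

\subsection{Two cakes do not}

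\begin{theorem}\label{thm:two}
Fix $\alpha\in(0,1]$ and let $D=2$. For every procedure that has waiting room
$n^{1/4}$ and gives single slices, there are valuations for which, in random
order, its allocation is $\alpha$-proportional with probability at most
$e^{-\alpha^2/1600}+o(1)$.
\end{theorem}

\begin{proof}
It is enough to give random valuations. Divide $(0,1]$ into $n^3$ equal cells,
and each cell into $n^3$ equal subcells. There are $\lfloor n/3\rfloor$
independent pairs of players. In each pair, the \emph{parent} is uniform on a
uniformly random cell, and the \emph{child} is uniform on a uniformly random
subcell of that cell. The other players are \emph{broad}, and are uniform on
$(0,1]$.

Split the arrivals into three periods whose lengths differ by at most one. Call
a pair \emph{timely} iff the parent arrives in the second period and the child
in the third. The expected number of broad players in the first period is
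$(1+o(1))n/9$, and that of timely pairs is $(1+o(1))n/27$. Both counts have
variance $O(n)$. So with probability $1-o(1)$, they are at least
$n/10+n^{1/4}$ and $n/30$ respectively. Fix such an order. We may stop as soon
as a player departs with less than $\alpha/n$, as the procedure has then failed.

At least $n/10$ broad players depart before the second period. There are two
cakes, so the union of their intervals has length at least $\alpha/20$. Call a
cell \emph{covered} iff it is contained in one of these intervals. The fraction
of covered cells is at least $\alpha/20-2n/n^3$, which exceeds $\alpha/21$ for
large $n$.

The cells of the timely pairs are independent of each other and of the first
period. By the Chernoff bound, with probability $1-o(1)$ at least $\alpha n/700$
timely pairs have covered cells. At least $\alpha n/800$ of their parents depart
before the third period. The cell of each such parent has gone from one cake, so
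their slice comes from the other. It contains a fraction at least
$\alpha/n-2/n^3\ge\alpha/(2n)$ of the subcells of their cell. These subcells
have now gone from both cakes.

Given the first two periods, the children of these parents have independent,
uniformly random subcells within their cells. A child whose subcell has gone
from both cakes receives value zero. The probability that no child does so is at
most $(1-\alpha/(2n))^{\alpha n/800}\le e^{-\alpha^2/1600}$.
\end{proof}

\section{Related work}

Walsh introduced the online problem, its impossibility result and the
mark-and-choose procedure \cite{walsh10,walsh11}. Friedman, Psomas and Vardi
\cite{fpv15} and Li, Li and Li \cite{lll18} obtain approximate fairness by
taking resources back from earlier players. Sinclair {\it et al.} keep
allocations irrevocable, but assume finitely many resources and player types and
a known distribution of arrivals \cite{sjby21}. Our procedures take nothing back
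and use no prior information about the valuations.

The closest results concern indivisible goods and the maximin share. Kulkarni,
Mehta and Shahkar \cite{kms25} and Zhou \cite{zhou26} study arriving players of
known types. Chawla {\it et al.} dispense with this knowledge by randomizing
\cite{chkms26}. With constant probability, they give all players a constant
fraction of their shares for submodular valuations, and a fraction of order
$1/\log n$ for XOS valuations. They also show that for XOS valuations no
fraction $\omega(1/\log\log n)$ can be guaranteed with constant probability. A
doubly logarithmic barrier for arriving players is thus due to them. In their
setting it does not arise for additive valuations. Theorem~\ref{thm:lower} shows
that on a cake such a barrier arises even for uniform valuations on intervals,
and our procedures locate it to within an additive constant.

Comparing an online algorithm that has extra supply with an offline benchmark
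goes back to Sleator and Tarjan \cite{st85}. Akrami {\it et al.} ask how many
copies of indivisible goods are needed for maximin shares offline
\cite{abeff25}. Offline division of several cakes is studied by Cloutier, Nyman
and Su \cite{cns10}, and division of time on several devices by Hosseini,
Igarashi and Searns \cite{his20}.

Edmonds and Pruhs draw candidate pieces at random from each player's own
partition into equally valuable slices, and analyse the overlaps \cite{ep06}.
They resolve conflicts with all players present. Mark-and-draw combines their
draws with the tiers of Broder and Karlin \cite{bk90}. Repeated squaring, in
both upper and lower bounds, is familiar from the work of Azar {\it et al.} on
balls and bins \cite{abku99}. There, the lower bound comes from limiting each
ball to a few random choices. Here the procedure may cut wherever it likes, and
the difficulty comes from the valuations. Lemma~\ref{lem:dates} is a form of the
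standard argument about records in a random permutation.

\section{Conclusions}

Walsh's impossibility result has a precise price for randomized procedures. In a
worst-case order it is $\log_2\log_2n\pm O(1)$ cakes, and in a random order it
is a constant number. Several questions remain. For immediate procedures with
single slices and many cakes, we do not know the best fraction of the
proportional share; Theorem~\ref{thm:single} shows that it is at most $3/4$ if
the probability of failure is to vanish. In random order, the number of cakes
needed for single slices worth a full $1/n$, with probability tending to one,
lies between three and eight. Finally, we have made no claim about envy or
truthfulness, and it would be interesting to know what extra cakes can buy for
either.

\begin{thebibliography}{99}

\bibitem{abeff25}
H.~Akrami, S.~Barman, A.~Eden, M.~Feldman, A.~Fiat, Y.~Gal-Tzur, S.~Rammohan and
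A.~Sethia. Fair division via resource augmentation. arXiv:2502.09377, 2025.

\bibitem{abku99}
Y.~Azar, A.~Z. Broder, A.~R. Karlin and E.~Upfal. Balanced allocations.
{\em SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{bk90}
A.~Z. Broder and A.~R. Karlin. Multilevel adaptive hashing.
In {\em Proceedings of SODA}, 1990.

\bibitem{chkms26}
S.~Chawla, Z.~Huang, P.~Kulkarni, R.~Mehta and P.~Shahkar. Single-or-sample:
online fair allocation for combinatorial agents. arXiv:2609.32286, 2026.

\bibitem{cns10}
J.~Cloutier, K.~L. Nyman and F.~E. Su. Two-player envy-free multi-cake division.
arXiv:0909.0301, 2009.

\bibitem{ep06}
J.~Edmonds and K.~Pruhs. Balanced allocations of cake.
In {\em Proceedings of FOCS}, 2006.

\bibitem{fpv15}
E.~Friedman, C.-A. Psomas and S.~Vardi. Dynamic fair division with minimal
disruptions. In {\em Proceedings of EC}, 2015.

\bibitem{his20}
H.~Hosseini, A.~Igarashi and A.~Searns. Fair division of time: multi-layered
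cake cutting. arXiv:2004.13397, 2020.

\bibitem{kms25}
P.~Kulkarni, R.~Mehta and P.~Shahkar. Online fair division: towards ex-post
constant MMS guarantees. arXiv:2503.02088, 2025.

\bibitem{lll18}
B.~Li, W.~Li and Y.~Li. Dynamic fair division problem with general valuations.
arXiv:1802.05294, 2018.

\bibitem{sjby21}
S.~R. Sinclair, G.~Jain, S.~Banerjee and C.~L. Yu. Sequential fair allocation:
achieving the optimal envy-efficiency tradeoff curve. arXiv:2105.05308, 2021.

\bibitem{st85}
D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging
rules. {\em Communications of the ACM}, 28(2):202--208, 1985.

\bibitem{walsh10}
T.~Walsh. Online cake cutting. arXiv:1007.0614, 2010.

\bibitem{walsh11}
T.~Walsh. Online cake cutting. In {\em Algorithmic Decision Theory}, 2011.
arXiv:1106.5316.

\bibitem{zhou26}
Z.~Zhou. Sharp asymptotics for online maximin share allocation with known types.
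arXiv:2611.31732, 2026.

\end{thebibliography}

\end{document}
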